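# Keep the Knowledge, Shed the Mark: The Label Cost of Untraceable Distillation on Concentrated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distillation watermark deters theft only if erasing it is expensive, and experiments with fixed attacks cannot determine that expense. We measure it in clean labels. The task and the watermark are arbitrary, and the inputs satisfy Talagrand's transport inequality. The thief has private labeled data, free unlabeled data and a fixed teacher of error at most $\ell$. **Decoy distillation** runs $T$ gradient steps on $m$ neurons with Lipschitz inputs, so that the whole run is within Hellinger distance $\eta$ of a reference run that never uses the teacher. No verifier of level $\alpha$ then succeeds with probability above $(\sqrt\alpha+\eta)^2$. Given at least $\log(4T/\eta)/\ell$ labels per step, the reference gradients have directional variance $O(\ell\log(m/\ell)\sqrt T/\eta)$ times the worst-case variance of a minibatch, in any dimension. We prove two matching lower bounds for one step on Gaussian inputs. For a linear student with $m$ classes, $d$ inputs, $n\ge\max\{md,5/\ell\}$ labels and $\eta=1/20$, the optimal excess risk is $\Theta(m\ell\log(1/\ell)\,d/n)$ if $\ell\le m^{-2}$. It is the retraining rate $\Theta(d/n)$ if $\ell\ge1/m$. If accuracy is required in every direction and the dimension is large enough, a watermark read from a second moment also forces the factor $1/\eta$, until the retraining rate is reached.

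## 1 Introduction

A thief who distills a watermarked teacher usually owns some correctly labeled data. With enough of it, the thief can ignore the teacher and train a model that carries no mark. The protection offered by a watermark is therefore a number of labels: how many does the thief need to obtain a good student that cannot be traced?

Existing results leave this number open for general tasks. Karim et al. (2026) show that their TwinMark payload passes into students through logits and through feature second moments. They also point out that their removal experiments do not show erasure to have an intrinsic cost. Christ et al. (2024) prove unremovability against an adversary with Gaussian uncertainty about the weights. Goldwasser et al. (2025) remove all backdoors at once by making the output law independent of the suspect model, for labels close to a Fourier-heavy function (Appendix A). We ask what this kind of removal costs when nothing is assumed about the labels.

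We introduce **decoy distillation**. It starts from prediction-powered inference (Angelopoulos et al., 2023), which computes a gradient from the teacher's answers and corrects it on a labeled batch. Only the teacher's mistakes enter the correction, so its variance is small. The corrected gradient has the right mean, but its noise reveals where the teacher errs. Drowning that noise in larger Gaussian noise costs a factor of the dimension. We instead pad the mistakes with unlabeled inputs, the *decoys*, up to a fixed total. On concentrated inputs, any set of mistakes is a short displacement of a set of decoys. The displacement is visible only at second order, and hiding it takes a dimension-free amount of noise.

Our contributions are:

1. *One attack against every watermark.* For any task on concentrated inputs and any fixed teacher of error at most $\ell$, decoy distillation makes gradient training $\eta$-untraceable. The loss and the backpropagated errors need not be smooth (Theorem 1).
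2. *The intrinsic cost of erasure.* For linear students on Gaussian inputs, with enough labels and constant $\eta$, we determine the optimal risk of untraceable distillation. The bounds match up to constants when $\ell\le m^{-2}$ or $\ell\ge1/m$, and within a factor $O(\log m)$ in between (Theorem 2).
3. *The mark that survives longest.* For directional accuracy in high dimension, the dependence on $n$, $\ell$ and $\eta$ is optimal simultaneously. A second-moment mark makes removal with $\eta\le\ell\log(1/\ell)$ as costly as retraining (Theorem 3).

## 2 Problem Setting and Threat Model

**Tasks and teachers.** A *task* $\mathcal D$ is a law of pairs $(x,y)$, where $x\in\mathbb R^d$ and $y$ lies in a metric space of diameter at most one. A *teacher* is a fixed measurable map $g$ from inputs to labels. Its *error* is $\mathbb E\,\mathrm{dist}(y,g(x))^2$. For class labels with the discrete metric this is the error rate. Other metrics cover probability vectors and normalized embeddings. We fix a bound $0<\ell\le1/2$ on the error, and write $c,C$ for positive absolute constants.

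The input law $\mu$ is *concentrated* if it satisfies Talagrand's inequality
$$W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\|\mu)\quad\text{for every law }\nu. \tag{1}$$
This holds for the standard Gaussian (Talagrand, 1996) and for every law with log-Sobolev constant one (Otto & Villani, 2000). If $h$ is $L$-Lipschitz, then $h(x)$ satisfies (1) with $2L^2$ in place of $2$ (Djellout et al., 2004). We use two standard consequences (Otto & Villani, 2000; Bobkov & Götze, 1999). For smooth Lipschitz $u$ and every vector $v$,
$$\mathrm{Var}\,u(h(x))\le L^2\,\mathbb E|\nabla u(h(x))|^2,\qquad \mathbb E\,e^{\langle v,h(x)-\mathbb Eh\rangle}\le e^{L^2|v|^2/2}. \tag{2}$$

**Gradient queries.** The gradient of a loss with respect to the weights of neuron $i$ is $\delta_i(x,y)h_i(x)$. Here $h_i$ is the neuron's input vector and $\delta_i$ is the backpropagated error. Accordingly, a *query* asks for
$$\Theta=\mathbb E\sum_{i=1}^m\delta_i(x,y)\,h_i(x)\in\mathbb R^p,$$
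where the $h_i$ take values in mutually orthogonal blocks of $\mathbb R^p$. Each $h_i$ must be $L$-Lipschitz, with mean $\bar h_i$ of norm at most $L$. The vector $\delta$ may be any bounded measurable function satisfying
$$\|\delta(x,y)-\delta(x,y')\|_1\le\mathrm{dist}(y,y').$$
No regularity in $x$ is required of $\delta$, so ReLU networks with bounded backpropagated errors qualify after rescaling. Over this class of queries, a minibatch of $b$ labels has worst-case directional variance of order $L^2/b$, once the label-free part is subtracted.

A *learner* makes $T$ adaptive queries. Apart from the answers, it uses neither labels nor the teacher.

**Threat model.** The thief has independent samples from $\mathcal D$, which it keeps private. Unlabeled inputs and teacher evaluations are free. The owner may choose any teacher of error at most $\ell$. The verifier has unlimited computation and may know the task, the key, the teacher and the thief's algorithm.

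Write $H(P,Q)=\|\sqrt{p}-\sqrt{q}\|_2$ for the Hellinger distance between laws with densities $p$ and $q$. It bounds the total variation distance from above.

**Definition 1 (Untraceability).** A procedure is *$\eta$-untraceable* if every task $\mathcal D$ has a law $Q_{\mathcal D}$ such that, for every teacher of error at most $\ell$, the law of the output is within Hellinger distance $\eta$ of $Q_{\mathcal D}$.

This is the canonicalization requirement of Goldwasser et al. (2025), with an explicit distance.

## 3 The Decoy Construction

Each query is answered from a fresh batch of $b$ labeled examples.

**Residuals.** Put $r=\delta(x,y)-\delta(x,g(x))$ and $\Theta_g=\mathbb E\sum_i\delta_i(x,g(x))h_i(x)$. Then
$$\Theta=\Theta_g+\mathbb E\sum_ir_ih_i(x),\qquad \|r\|_1\le1,\qquad\mathbb E\|r\|_1^2\le\ell.$$

**Bins.** Let $J=\lceil\log_4(1/\ell)\rceil$. There is a bin $\beta=(i,j,\pm)$ for each neuron $i$, level $0\le j\le J$ and sign. It has weight $\omega_\beta=\pm2^{-j}$ and $M_\beta=\lceil18\,b\ell\,4^j\rceil$ slots.

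The level of an example is the largest $j\le J$ with $2^{-j}\ge\|r\|_1$. The example enters bin $(i,j,\mathrm{sign}\,r_i)$ with probability $2^j|r_i|$, and enters no bin with the remaining probability. Examples that find their bin full are dropped.

**Decoys.** Every empty slot receives a fresh input $x'\sim\mu$. In a bin of neuron $i$, a real example has value $h_i(x)$ and a decoy has value $h_i(x')-\bar h_i$. Let $V_\beta$ be the sum of the values in bin $\beta$. The answer is
$$Y=\Theta_g+\frac1b\sum_\beta\omega_\beta V_\beta+sG,\qquad s^2=C_0\,\frac{L^2\,\ell\log(m/\ell)\sqrt T}{\eta\, b},$$
where $G\sim N(0,I_p)$ and $C_0$ is a large absolute constant.

The means $\Theta_g$ and $\bar h_i$ need no labels, and we treat them as exact. Replacing them by averages over polynomially many unlabeled inputs adds only an inverse-polynomial term to $\eta$, because a shift of $Y$ by $z$ moves its law by at most $|z|/(2s)$.

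**Reference run.** Let $V_\beta^\circ$ be the sum obtained when every slot holds a decoy, and put
$$Y^\circ=\Theta+\frac1b\sum_\beta\omega_\beta V^\circ_\beta+sG.$$
The *reference run* gives the learner these answers. It does not involve the teacher and is used only in the analysis.

## 4 From Teacher Error to Untraceable Students

Proofs appear in Appendix B.

**Theorem 1 (Decoy distillation).** Let $\mu$ be concentrated, $0<\eta\le1$ and $b\ell\ge\log(4T/\eta)$. The following hold for every task with input law $\mu$, every learner and every teacher of error at most $\ell$.

**(A) Untraceability.** The sequence of all queries and answers, together with the final student, is within Hellinger distance $\eta$ of the reference run.

**(B) Accuracy.** In the reference run, conditionally on the past, each answer satisfies $\mathbb E\,e^{\langle v,Y^\circ-\Theta\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$, where
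$$\sigma^2=C\,\frac{L^2}{b}\cdot\frac{\ell\log(m/\ell)\sqrt T}{\eta}.$$

Neither $d$ nor $p$ appears. Any guarantee for a gradient method with unbiased sub-Gaussian noise therefore holds for the thief's run, with additional failure probability $\eta$.

**Corollary 1 (Failure of verification).** Fix the task, and let the teacher depend on a random key and always have error at most $\ell$. Suppose that a verifier flags any suspect independent of the key with probability at most $\alpha$. Then it flags the output of an $\eta$-untraceable procedure with probability at most $(\sqrt\alpha+\eta)^2$.

For example, at the level $10^{-3}$ used for TwinMark and with $\eta=0.1$, the detection probability is below $2\%$.

**Mistakes: *short displacements of decoys*.** The inputs in a bin that is entered with probability $q$ have a law $\nu\le\mu/q$. Write $\|X\|_4=(\mathbb E|X|^4)^{1/4}$.

**Lemma 1 (Short displacement).** If $\mu$ is concentrated and $\nu\le\mu/q$, then $x\sim\nu$ and $x'\sim\mu$ can be coupled so that $\|x-x'\|_4^2\le C\log(e^2/q)$.

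**Replacement: *only second order remains*.** Once the displacements are centered, the Poincaré inequality reduces their first-order effect to a second-order one.

**Lemma 2 (Second-order replacement).** Let $(U_k,D_k)$, $k\le N$, be independent pairs of random vectors in $\mathbb R^p$, independent of $G\sim N(0,I_p)$. Suppose that $\mathbb ED_k=0$, and that $\mathrm{Var}\,u(U_k)\le\kappa_k^2\,\mathbb E|\nabla u(U_k)|^2$ for all smooth Lipschitz $u$. Then
$$H\Big(sG+\sum_k(U_k+D_k),\ sG+\sum_kU_k\Big)\le\frac4{s^2}\sum_k\big(\kappa_k\|D_k\|_4+\|D_k\|_4^2\big).$$

The vector $D_k$ may depend arbitrarily on $U_k$. The norm of $U_k$, which is typically of order $\kappa_k\sqrt p$, never enters.

## 5 Marks That Survive

In this section $\mu=N(0,I_d)$. The thief has $n$ labeled examples, may use any procedure, and is given the entire function $g$.

**First moments: *the class count sets the price*.** For labels $y\in\{1,\dots,m\}$, the least-squares linear student is $W_{\mathcal D}=\mathbb E[\mathbf e_yx^\top]$, where $\mathbf e_y$ is the one-hot label. A student $W$ has excess risk $\|W-W_{\mathcal D}\|_F^2$. Let $\mathcal R$ be the infimum of the excess risks that a $\frac1{20}$-untraceable procedure can guarantee with probability $0.9$, for every task and every teacher of error at most $\ell$.

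**Theorem 2 (Risk of untraceable distillation).** Let $m\ge2$, $n\ge\max\{md,5/\ell\}$ and $\bar q=\min\{1,m\ell\}$. Then
$$c\,\frac dn\;\bar q\log\frac e{\bar q}\ \le\ \mathcal R\ \le\ C\,\frac dn\,\min\Big\{1,\ m\ell\log\frac m\ell\Big\}.$$
In particular, $\mathcal R\asymp m\ell\log(1/\ell)\,d/n$ if $\ell\le m^{-2}$, and $\mathcal R\asymp d/n$ if $\ell\ge1/m$.

The lower bound applies even when the teacher that the thief actually receives is perfect. A thief willing to be traced could then reach zero excess risk with no labels, so this cost belongs to erasure itself. For a teacher with $\ell\le m^{-2}$, it is a fraction of order $m\ell\log(1/\ell)$ of the cost of retraining. Once the owner can afford to sacrifice one class, the teacher saves the thief at most a constant factor.

**Second moments: *the price of a small trace*.** Now let $y\in\{\pm1\}$ and $\Theta=\mathbb E[yx]$. Call an estimate $Y$ *$\tau$-accurate* if
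$$\Pr\big[|\langle v,Y-\Theta\rangle|>\tau\big]\le0.01$$
for every task, every teacher of error at most $\ell$ and every unit vector $v$. Let $\tau_\star$ be the infimum of such $\tau$ over $\eta$-untraceable procedures.

**Theorem 3 (Second-moment barrier).** Suppose that $\ell$ and $\eta$ are below an absolute constant, that $n\ge1/(\ell\eta)$, and that $d\ge d_0(n,\ell,\eta)$. Then
$$\tau_\star^2\asymp\frac1n\min\Big\{1,\ \frac{\ell\log(1/\ell)}{\eta}\Big\}.$$

The mark in the proof leaves the teacher's first moment unchanged and spreads its mistakes along a secret direction. Accuracy forces the thief to put weight on the mistakes it observes, and it has too few of them to find that direction. Its output then has excess variance along the key. Thus the second-order term in Lemma 2 corresponds to a real watermark.

## 6 Conclusion

On concentrated inputs, every watermark can be pushed below a chosen detection level by padding the teacher's mistakes with decoys. The noise this requires is governed by the teacher's error and does not grow with the dimension. In the Gaussian linear model, an accurate teacher is therefore cheap to copy without a trace, while a teacher whose error exceeds the share of one class is not. What removal leaves behind is a second moment, and in high dimension making it negligible costs as much as retraining.

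## References

- Angelopoulos, Bates, Fannjiang, Jordan and Zrnic. Prediction-powered inference. *Science*, 2023.
- Balle, Bell, Gascón and Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.
- Bobkov and Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- Bubeck and Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- Chen and Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Anal.*, 2022.
- Christ, Gunn, Malkin and Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024.
- Djellout, Guillin and Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.*, 2004.
- Ghazi, Manurangsi and Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912, 2027.
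- Goldwasser, Shafer, Vafa and Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. *STOC*, 2025.
- Johnson and Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields*, 2004.
- Karim, Feigl, Mutschler and Ott. Steal the knowledge, inherit the mark: TwinMark for distillation watermarking via second moments and class multiplexing. arXiv:2609.19011, 2026.
- Lukas, Jiang, Li and Kerschbaum. SoK: How robust is image classification deep neural network watermarking? *IEEE S&P*, 2022.
- Otto and Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- Zhang, Edelman, Francati, Venturi, Ateniese and Barak. Watermarks in the sand: Impossibility of strong watermarking for generative models. *ICML*, 2024.

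## A Related Work

**Watermarks and their removal.** TwinMark (Karim et al., 2026) motivates both our question and the use of a second moment as a readout. Its certificates are computed from a given student, whereas our lower bounds range over all attacks. Empirical removal attacks are compared by Lukas et al. (2022). Zhang et al. (2024) remove watermarks from generated outputs, given quality and perturbation oracles. Ghazi et al. (2027) ask whether distillation can be prevented rather than traced.

**Canonical outputs.** The closest earlier work is Goldwasser et al. (2025). They obtain negligible total variation distance for labels near a Fourier-heavy Boolean function, and local guarantees for labels near a linear or polynomial function. They also give families for which mitigation is no cheaper than learning. Theorem 1 drops all assumptions on the labels in exchange for a non-negligible distance. Theorem 3 shows that, in its setting, this exchange is unavoidable if labels are to be saved.

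**Borrowed ideas.** The residual correction is that of Angelopoulos et al. (2023). Hiding records among dummy ones is familiar from privacy, as in Balle et al. (2019). Concentration as a model of high-dimensional data follows Bubeck and Sellke (2021). Lemma 2 uses Lindeberg's replacement method. The Poincaré inequality serves a related purpose in Johnson and Barron (2004), and Chen and Niles-Weed (2022) study the gain from matching moments under Gaussian smoothing. Theorem 2 adapts Assouad's method by using a different teacher for each coordinate.

## B Proofs

### B.1 Short Displacement

*Proof of Lemma 1.* Take a coupling that is optimal for the quadratic cost, and suppose that the event $|x-x'|>t$ has probability $\pi>0$. Conditioned on this event, the coupling is optimal between its own marginals $\nu'$ and $\mu'$, since otherwise the original coupling could be improved. These marginals satisfy $\nu'\le\mu/(q\pi)$ and $\mu'\le\mu/\pi$. By (1),
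$$t\le W_2(\nu',\mu)+W_2(\mu,\mu')\le\sqrt{2\log(1/q)}+\sqrt{8\log(1/\pi)}.$$
Hence $\Pr[|x-x'|>\sqrt{2\log(1/q)}+t]\le e^{-t^2/8}$ for all $t\geq0$. Integrating this tail proves the claim. ∎

### B.2 Second-Order Replacement

*Proof of Lemma 2.* For $t\in[0,1]^N$, let $Z_t=\sum_k(U_k+t_kD_k)$ and let $p_t$ be the density of $Z_t+sG$. Put $\bar H=\sup_tH(p_t,p_0)\le\sqrt2$. Fix $t$, and define
$$F=\frac{p_t-p_0}{p_t+p_0},\qquad\Delta=\int F\,(p_t-p_0)=\int F^2\,(p_t+p_0).$$
Then $|F|\le1$ and $H(p_t,p_0)^2\le\Delta\le2H(p_t,p_0)^2$. For every $t'\in[0,1]^N$,
$$\|F\sqrt{p_{t'}}\|_2\le\|F\sqrt{p_0}\|_2+H(p_{t'},p_0)\le(\sqrt2+1)\bar H.$$

Let $\psi(z)=\mathbb EF(z+sG)$, so that $\nabla^2\psi(z)=s^{-2}\,\mathbb E[F(z+sG)(GG^\top-I)]$. For a symmetric matrix $A$ with $\|A\|_F=1$, the variable $G^\top AG-\mathrm{tr}A$ has mean zero and variance two. Cauchy–Schwarz gives $\|\nabla^2\psi(z)\|_F^2\le2s^{-4}\,\mathbb EF(z+sG)^2$. Therefore
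$$\mathbb E\|\nabla^2\psi(Z_{t'})\|_F^2\le\Gamma^2\quad\text{for all }t',\qquad\Gamma:=4\bar H/s^2. \tag{3}$$

We have $\Delta=\mathbb E\psi(Z_t)-\mathbb E\psi(Z_0)$. Raise the coordinates from $0$ to $t_k$ one at a time. At step $k$, let $Z'$ be the sum of the other terms and put $\chi(z)=\mathbb E\psi(z+Z')$. Since $\mathbb ED_k=0$, Taylor's formula gives the increment as
$$t_k\,\mathbb E\big\langle\nabla\chi(U_k)-\mathbb E\nabla\chi(U_k),\,D_k\big\rangle+\int_0^{t_k}(t_k-u)\,\mathbb E\big[D_k^\top\nabla^2\chi(U_k+uD_k)D_k\big]\,du.$$
By (3) and Jensen's inequality, $\mathbb E\|\nabla^2\chi(U_k+uD_k)\|_F^2\le\Gamma^2$ for $u\in[0,1]$. Applying the Poincaré inequality to each coordinate of $\nabla\chi$ bounds the first term by $\kappa_k\Gamma\|D_k\|_4$. Cauchy–Schwarz bounds the second by $\Gamma\|D_k\|_4^2$. Summing over $k$ and taking the supremum over $t$,
$$\bar H^2\le\frac{4\bar H}{s^2}\sum_k\big(\kappa_k\|D_k\|_4+\|D_k\|_4^2\big).$$
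If $\bar H>0$, divide by it. ∎

### B.3 Untraceability and Accuracy

*Proof of Theorem 1.* Fix one query. Let $q_\beta$ be the probability that an example is sent to bin $\beta$, and ignore bins with $q_\beta=0$ in the estimates below. Let $\nu_\beta\le\mu/q_\beta$ be the law of the input given that bin. Write $h_\beta$ for the input map of the bin's neuron, $\bar h_\beta$ for its mean under $\mu$, and $v_\beta$ for its mean under $\nu_\beta$. The rounding into bins is unbiased, so
$$\Theta=\Theta_g+\sum_\beta\omega_\beta q_\beta v_\beta. \tag{4}$$

*Size of the bins.* An example of level $j<J$ has $2^{-j}<2\|r\|_1$, and one of level $J$ has $2^{-J}\|r\|_1\le4^{-J}\le\ell$. Hence
$$\sum_\beta\omega_\beta^2q_\beta=\mathbb E\big[2^{-j}\|r\|_1\big]\le3\ell.$$
The number of examples sent to bins of level $j$ is thus binomial with mean at most $3b\ell4^j$. A binomial variable exceeds $R$ with probability at most $2^{-R}$ when $R$ is at least six times its mean. As $b\ell\ge1$, some bin overflows with probability at most $2^{1-18b\ell}$.

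Put $\lambda_\beta=\log(e^2/q_\beta)$, $q_0=\ell/(2m(J+1))$ and $\Lambda=\log(e^2/q_0)\le C\log(m/\ell)$. For $k=1,2$, the function $q\log^k(e^2/q)$ increases on $(0,1]$, so $q_\beta\lambda_\beta^k\le(q_\beta+q_0)\Lambda^k$. There are $\ell/q_0$ bins and $\omega_\beta^2\le1$, which gives
$$\sum_\beta\omega_\beta^2q_\beta\lambda_\beta^k\le4\ell\Lambda^k,\qquad k=1,2. \tag{5}$$

*Replacing mistakes by decoys.* Condition on which examples are sent to which bins. Let $N_\beta$ be the counts, and suppose that no bin overflows. The real inputs are then independent with laws $\nu_\beta$. Couple each with an $x'\sim\mu$ by Lemma 1, and write its contribution as
$$\frac{\omega_\beta}bh_\beta(x)=\frac{\omega_\beta}bv_\beta+U+D,\qquad U=\frac{\omega_\beta}b\big(h_\beta(x')-\bar h_\beta\big).$$
Here $U$ is the contribution of a decoy, and $D$ is the centered version of $\omega_\beta(h_\beta(x)-h_\beta(x'))/b$. By (2) and Lemma 1,
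$$\kappa=\frac{|\omega_\beta|L}b,\qquad\|D\|_4\le\frac{C|\omega_\beta|L\sqrt{\lambda_\beta}}b,\qquad|v_\beta|\le CL\sqrt{\lambda_\beta}.$$
Decoy slots have $D=0$. By (4), deleting every $D$ turns $Y$ into $Y^\circ+R$, where
$$R=\frac1b\sum_\beta\omega_\beta(N_\beta-bq_\beta)v_\beta$$
is independent of $Y^\circ$. Lemma 2 bounds the conditional distance by $CL^2X/(s^2b^2)$, with $X=\sum_\beta N_\beta\omega_\beta^2\lambda_\beta$.

The variable $X$ is a sum of $b$ independent terms, so (5) gives $\mathbb EX^2\le16(b\ell\Lambda)^2+4b\ell\Lambda^2\le20(b\ell\Lambda)^2$. Since $H^2$ is jointly convex and at most two,
$$H(Y,\,Y^\circ+R)\le2^{1-9b\ell}+\frac{CL^2\ell\Lambda}{s^2b}.$$

*Removing the counts.* The vector $R$ is the centered average of $b$ independent copies of a vector $\xi$ that equals $\omega_\beta v_\beta$ with probability $q_\beta$ and is zero otherwise. By (5), $\mathbb E|\xi|^2\le CL^2\ell\Lambda$ and $\mathbb E|\xi|^4\le CL^4\ell\Lambda^2$. Therefore
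$$\mathbb E|R|^4\le C\Big(\frac{(\mathbb E|\xi|^2)^2}{b^2}+\frac{\mathbb E|\xi|^4}{b^3}\Big)\le C\Big(\frac{L^2\ell\Lambda}b\Big)^2.$$
Apply Lemma 2 to the single pair $(0,R)$, then add the remaining terms of $Y^\circ$ to both sides. This gives $H(Y^\circ+R,Y^\circ)\le CL^2\ell\Lambda/(s^2b)$. For large $C_0$, the choice of $s$ and the condition on $b\ell$ now yield $H(Y,Y^\circ)\le\eta/\sqrt T$.

*Composition.* This bound holds for every query, hence after every history. The Hellinger affinity $1-H^2/2$ of the two runs is therefore at least $(1-\eta^2/(2T))^T\ge1-\eta^2/2$. This proves (A).

For (B), write $v_i$ for the component of $v$ in block $i$. By (2), a decoy in a bin $\beta$ of neuron $i$ contributes $\omega_\beta^2L^2|v_i|^2/b^2$ to the variance proxy. Each neuron has $2(J+1)$ bins, and $M_\beta\omega_\beta^2\le19b\ell$. So we may take $\sigma^2=s^2+38(J+1)L^2\ell/b$, which has the stated order. ∎

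*Proof of Corollary 1.* The joint law $P$ of key, teacher and student is within distance $\eta$ of the law $Q$ in which the student is drawn independently from $Q_{\mathcal D}$. For the event $E$ that the verifier flags, the triangle inequality in $L^2(E)$ gives $\sqrt{P(E)}\le\sqrt{Q(E)}+\eta\le\sqrt\alpha+\eta$. ∎

### B.4 The First-Moment Bound

*Proof of Theorem 2.* The sample mean of $\mathbf e_yx^\top$ ignores the teacher and has expected excess risk at most $d/n$. Alternatively, apply Theorem 1 with $T=L=1$, $b=n$, $\delta=\mathbf e_y/2$ and $h_i(x)=x$ in each block, and output $2Y$. The reference run has expected excess risk at most $4md\sigma^2$. Markov's inequality and part (A) give the upper bound.

*Tasks.* For the lower bound, use $M=\lfloor m/2\rfloor$ pairs of classes $(k,\pm)$. Put $q=\min\{1,M\ell/2\}$, so that $q\asymp\bar q$. Choose $a\ge0$ with $\Pr[|x_1|>a]=q$, and define
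$$t(u)=\mathrm{sign}(u)\,\mathbf 1\{|u|>a\},\qquad\theta^2=\frac M{8nq}.$$
The assumptions on $n$ give $\theta\le1$ and $dq\theta^2\le1$. The Gaussian tail estimate gives $\bar t:=\mathbb E[x_1t(x_1)]\ge cq\sqrt{\log(e/q)}$.

Draw independent uniform signs $\epsilon_{ki}$ for $k\le M$ and $i\le d$. Partition $\mathbb R^d$ into finitely many cells of mass at most $\varepsilon$, with every $t(x_i)$ constant on each cell. Independently for each cell, draw a uniform pair $k$ and then a sign with mean
$$\tfrac12\sin\Big(\theta\sum_i\epsilon_{ki}\,t(x_i)\Big).$$
This defines a labeling $f$, and so a task with optimal student $W_f$. Put $\bar W=\mathbb E[W_f\mid\epsilon]$. Independence of the cells gives $\mathbb E\|W_f-\bar W\|_F^2\le d\varepsilon$. The addition formula for the sine gives
$$\bar W_{(k,+),i}-\bar W_{(k,-),i}=\epsilon_{ki}\Delta,\qquad\Delta=\frac{\bar t\sin\theta}{2M}\big(1-q+q\cos\theta\big)^{d-1}\ge\frac{\bar t\,\theta}{8M}.$$
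Hence $Md\Delta^2\ge c\,(d/n)\,q\log(e/q)$. For any student $W$, let $\hat\epsilon_{ki}$ be the sign of $W_{(k,+),i}-W_{(k,-),i}$, with a fixed tie rule.

*One teacher per coordinate.* Fix $(k,i)$. Call a cell *hidden* if its pair is $k$ and $|x_i|>a$ on it. Let $g$ equal $(k,+)$ on hidden cells and $f$ elsewhere. The hidden cells have expected mass $q/M\le\ell/2$. So $g$ has error at most $\ell$ with probability tending to one as $\varepsilon\to0$.

Given the other signs, the law of $g$ and of the sampled inputs does not depend on $\epsilon_{ki}$. That sign affects only the labels of sampled hidden cells, of which there are at most $nq/M$ in expectation. Each such label is a Bernoulli variable with parameter in $[1/4,3/4]$, and flipping $\epsilon_{ki}$ moves the parameter by at most $\theta/2$. The KL divergence between the thief's two views is thus at most $\frac43\theta^2nq/M=\frac16$. By Pinsker's inequality, $\hat\epsilon_{ki}\ne\epsilon_{ki}$ with probability at least $0.355$.

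*One reference law for all teachers.* By untraceability, for small $\varepsilon$, a student $W^\circ\sim Q_f$ gets $\epsilon_{ki}$ wrong with probability at least $0.3$. The law $Q_f$ does not depend on $(k,i)$, so this holds for all coordinates of the same student. With probability at least $2/9$, it therefore gets at least a tenth of the signs wrong, and then $\|W^\circ-\bar W\|_F^2\ge Md\Delta^2/20$.

For small $\varepsilon$, it follows that some $f$ has $\|W^\circ-W_f\|_F^2\ge Md\Delta^2/80$ with probability at least $0.2$. With any admissible teacher, including $f$ itself, the thief's output has this excess risk with probability at least $0.15$. ∎

### B.5 The Second-Moment Bound

*Proof of Theorem 3.* For the upper bound, use either the sample mean of $yx$, or Theorem 1 with $m=T=L=1$, $b=n$, $\delta=y/2$ and $h(x)=x$. Chebyshev's inequality gives the accuracy in both cases.

For the lower bound, fix $n,\ell,\eta$, and put $a^2=\log(1/\ell)$ and $c_0=10^{-6}$. Suppose that, for infinitely many $d$, some $\eta$-untraceable procedure is $\tau$-accurate with
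$$\tau^2=\frac{c_0}n\min\{1,\ell a^2/\eta\}.$$
Then $\tau\le\sqrt{c_0/n}$, and $\tau\le\sqrt{c_0}\,\ell a$ because $n\ell\eta\ge1$.

*Two error sets.* Let $\gamma$ be the standard Gaussian law on $\mathbb R$. Let $A$ be the upper half-line with $\gamma(A)=\ell$, and let $\bar u$ be the mean of $\gamma(\cdot\mid A)$. For small $\ell$ we have $\bar u\ge a$.

Let $\nu_1$ be uniform on $[-a,a]$. For small $\ell$ we have $\ell\nu_1\le\gamma$, so $\nu_0=(\gamma-\ell\nu_1)/(1-\ell)$ is a probability law. Cut $[-a,a]$ symmetrically into intervals $I$ shorter than $\eta/n$. In each, choose a subinterval of Gaussian mass $\ell\nu_1(I)$, again symmetrically, and let $B$ be their union. Then $B=-B$ and $\gamma(B)=\ell$. The laws $\gamma(\cdot\mid B)$ and $\gamma(\cdot\mid B^c)$ are within $W_1$ distance $\eta/n$ of $\nu_1$ and $\nu_0$.

*Keys and tasks.* The key $w$ is a uniform unit vector rounded to a finite $1/d$-net of the sphere. Partition $\mathbb R^d$ into cells according to the values $\mathbf 1_B(\langle w',x\rangle)$ over all net points $w'$. Let the teacher $g$ take independent uniform signs on the cells, independently of $w$. The cells are symmetric, so $x\mapsto z=g(x)x$ is an involution that preserves $\mu$.

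For $E\in\{A,B\}$, the true labeling is
$$f_E(x)=g(x)\big(1-2\cdot\mathbf 1_E(\langle w,z\rangle)\big).$$
The teacher has error exactly $\ell$. The thief's view is a function of $g$, of independent Gaussian vectors $z_1,\dots,z_n$, and of the bits $\beta_i=\mathbf 1_E(u_i)$, where $u_i=\langle w,z_i\rangle$. Call this experiment $P_E$. Let $P_0$ be the experiment in which the $\beta_i$ are instead independent Bernoulli($\ell$) variables. Then
$$\frac{dP_E}{dP_0}=\prod_i\frac{\mathbf 1\{\beta_i=\mathbf 1_E(u_i)\}}{\ell^{\beta_i}(1-\ell)^{1-\beta_i}}. \tag{6}$$

*The limit experiment.* Let $\hat Y=Y/|Y|$, or a fixed unit vector if $Y=0$. Define
$$S=\frac{|Y|}{\sqrt d},\qquad\lambda_i=\frac{\langle z_i,\hat Y\rangle}{\sqrt d},\qquad\zeta=\sqrt d\,\langle w,\hat Y\rangle.$$
Under $P_0$, the key is independent of $(z,\beta,Y)$, and the vectors $z_i/\sqrt d$ are asymptotically orthonormal. Along a subsequence, $(\beta,S,\lambda,u,\zeta)$ therefore converges in law, with $S\in[0,\infty]$. In the limit, $|\lambda|\le1$ and
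$$\zeta=\langle\lambda,u\rangle+\sqrt{1-|\lambda|^2}\;\xi,$$
where $(u,\xi)$ is standard Gaussian and independent of $(\beta,S,\lambda)$.

The ratio (6) is bounded and almost everywhere continuous, so convergence also holds under $P_A$ and $P_B$. In all three limits, $(\beta,S,\lambda)$ has the same law. Under $P_E$, conditionally on this triple, the $u_i$ and $\xi$ are independent and $\xi$ is standard Gaussian. The law of $u_i$ is $\gamma(\cdot\mid E)$ if $\beta_i=1$ and $\gamma(\cdot\mid E^c)$ otherwise. We work in these limits, and write $\varrho^2=\sum_i\beta_i\lambda_i^2$ for the weight placed on mistakes.

*Accuracy forces weight onto mistakes.* Consider $P_A$. First apply accuracy to an independent uniform direction. Since $|\Theta|\le1$, the error in that direction is asymptotically $S$ times an independent standard Gaussian. It follows that $\Pr[S\ge4\tau]\le0.02$.

Next apply accuracy to the direction $w$. Here $\langle w,\Theta\rangle=-2\ell\bar u$, $\langle w,Y\rangle=S\zeta$ and $\tau\le\ell\bar u$. Together, the two bounds give $|\zeta|\ge\ell\bar u/(4\tau)$ with probability at least $0.97$.

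Given $(\beta,\lambda)$, the variance of $\zeta$ is at most one, because conditioning a Gaussian on a half-line does not increase its variance. Its mean has absolute value at most $\bar u(\varrho\sqrt N+2\ell\sqrt n)$, where $N=\sum_i\beta_i$. By the inequalities of Chebyshev and Markov, with probability at least $0.97-0.25-0.1>1/2$,
$$\frac{\ell\bar u}{4\tau}\le\bar u\,\varrho\sqrt{10n\ell}+2\ell\bar u\sqrt n+2.$$
Each of the last two terms is at most $\ell\bar u/(16\tau)$. So $\varrho^2\ge\ell/(640n\tau^2)$ with probability at least $1/2$. Writing $X=\min\{1,a^2\varrho^2\}$ and $\eta'=\max\{\eta,\ell a^2\}$, we obtain
$$\mathbb EX\ge\tfrac12\min\Big\{1,\ \frac{\eta'}{640c_0}\Big\}. \tag{7}$$

*That weight reveals the key.* Consider $P_B$. Since $B$ is symmetric, $f_B$ is $g$ times a sign that is constant on each cell. Given $w$, it therefore has independent uniform signs on the cells, so $f_B$ is independent of $w$. For a student drawn from $Q_{f_B}$, the variable $\zeta$ is then asymptotically standard Gaussian. Untraceability gives $\mathbb E\cos\zeta\ge e^{-1/2}-2\eta$.

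Replacing the conditional laws of the $u_i$ by $\nu_1$ and $\nu_0$ changes this expectation by at most $\eta$. Hence, with hats denoting characteristic functions,
$$1-5\eta\le\mathbb E\prod_ie^{\lambda_i^2/2}\,\big|\hat\nu_{\beta_i}(\lambda_i)\big|.$$
For $|t|\le1$ and $a^2\ge6$,
$$e^{t^2/2}|\hat\nu_1(t)|\le e^{-\min\{1,a^2t^2\}/12},\qquad e^{t^2/2}|\hat\nu_0(t)|\le e^{\ell a^2t^2}.$$
The first bound uses $\hat\nu_1(t)=\sin(at)/(at)$, whose modulus is at most $e^{-a^2t^2/6}$ for $|at|\le\pi$ and at most $1/\pi$ otherwise. The second uses $\hat\nu_0-\hat\gamma=\frac\ell{1-\ell}(\hat\gamma-\hat\nu_1)$ and $|\hat\gamma-\hat\nu_1|\le a^2t^2/6$.

Multiplying these bounds gives $1-5\eta\le e^{\ell a^2}\,\mathbb Ee^{-X/12}$. Since $e^{-X/12}\le1-X/13$ on $[0,1]$, we conclude that
$$\mathbb EX\le13(5\eta+\ell a^2)\le78\eta'.$$
The variable $X$ has the same law under $P_A$ and $P_B$, so this contradicts (7) once $\eta'<1/156$. ∎

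## C Limitations

**What the attack covers.** Theorem 1 needs concentrated inputs, Lipschitz neuron inputs, a fixed teacher with a known error bound, and labels that the verifier does not see. It saves labels only for accurate teachers, and it gives no saving for the CIFAR-100 teachers of Karim et al. (2026).

The comparison in Theorem 1 is with the worst-case minibatch variance. A particular network's variance can be smaller by a factor polynomial in $m$, and the added noise occupies all $p$ coordinates. We do not show that the factor $\sqrt T$ is necessary, and we claim no practical saving for large networks.

**What the lower bounds establish.** Both are worst-case statements about one query on Gaussian inputs. They exhibit a distinguishing advantage above $\eta$, not detection with high probability. Theorem 3 concerns accuracy in fixed directions when $d$ is much larger than $n$. The optimal dependence of the excess risk in Theorem 2 on $\eta$ remains open.
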